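# A SHORT PROOF OF POSTERIOR CONCENTRATION IN MISSPECIFIED MODELS UNDER PRIOR SUMMABILITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* De Blasi and Walker (2013) proved that, for independent and identically distributed data, the posterior abandons the densities whose $\alpha$-divergence from the truth exceeds the minimal Kullback–Leibler divergence by a fixed margin. Their assumptions are that $0<\alpha<1/2$, that the prior charges the Kullback–Leibler near-minimizers, and that the $\alpha$th powers of the prior masses of a fine enough Hellinger cover are summable. We prove this theorem by multiplying out the square root of the likelihood and applying the triangle inequality. No predictive densities, martingales or tests are needed. We also show that their corollary on concentration at the set of minimizers needs a further hypothesis, and prove it under a compactness assumption.

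*Key words and phrases:* Consistency, Hellinger integral, misspecified model, prior summability.

## 1. Introduction

The subject of this paper is the large sample behavior of a posterior distribution when the true density $f_0$ may lie outside the model. For well-specified models, Walker (2004) obtained Hellinger consistency from the Kullback–Leibler condition of Schwartz (1965) and a summability condition on the prior. Theorem 1 of De Blasi and Walker (2013) carries this over to misspecified models, without requiring a Kullback–Leibler minimizer to exist. Our aim is a simpler proof of that theorem.

The difficulty lies in bounding a fractional moment of the likelihood integrated over a small Hellinger ball. Following Walker (2004), De Blasi and Walker add one observation at a time. They write the ratio of successive integrated likelihoods in terms of a restricted predictive density, and keep that density in the ball by convexity. They then control its Hellinger integral by a continuity lemma and iterate conditional expectations. Lian (2007) uses the same recursion. Kleijn and van der Vaart (2006) and Kleijn and Zhao (2017) work instead with convex hulls and minimax tests, while Zhang (2006) uses upper brackets or a tempered likelihood.

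The simplest earlier argument known to us, and the closest to ours, is Lemma 2 of Ramamoorthi, Sriram, and Martin (2015). They assume a unique minimizer and work in a weighted $L_1$ distance. For one observation they split the likelihood into its value at the center of the ball plus a remainder, and they reach $n$ observations by induction through conditional densities.

We borrow the idea of a center and a remainder, but apply it to the square roots of all $n$ factors at once. Once the product is multiplied out, each term is handled by independence, and the binomial theorem adds the terms up. This one computation replaces the predictive densities, the convexity argument, the continuity lemma and the induction. We have not seen the expansion used for this purpose. The remaining steps, summing over the cover and bounding the denominator, are standard.

Section 2 fixes notation and recalls the bound on the denominator. Section 3 contains the theorem, its proof and its consequences. Section 4 gives two examples, the second of which shows that Corollary 1 of De Blasi and Walker (2013) fails as stated. Section 5 is a brief discussion.

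## 2. Notation and Preliminary Results

Let $\Omega$ be the set of probability densities on a sample space $\mathbb X$ with respect to a fixed reference measure. For $f,g\in\Omega$ and $0<\alpha<1$, write
$$
H(f,g)=\Big\{\int(\sqrt f-\sqrt g)^2\Big\}^{1/2},\qquad D(f,g)=\int f\log\frac fg,
$$
$$
h_\alpha(f,g)=\int f^{1-\alpha}g^\alpha,\qquad d_\alpha(f,g)=\frac{1-h_\alpha(f,g)}{\alpha}.
$$
Distances, diameters and closures refer to $H$.

The observations $X_1,X_2,\dots$ are independent with density $f_0$, and $\mathbb E$, $\mathbb P$ and "a.s." refer to their law. The prior $\Pi$ is a probability measure on $\mathcal F\subseteq\Omega$. As usual, $(f,x)\mapsto f(x)$ is taken to be jointly measurable. With
$$
R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad L_n(A)=\int_A R_n(f)\,\Pi(df),
$$
the posterior is $\Pi_n(A)=L_n(A)/L_n(\mathcal F)$.

Put $\delta_1=\inf_{f\in\mathcal F}D(f_0,f)$. We assume $\delta_1<\infty$, since otherwise the sets studied below are empty. The Kullback–Leibler condition on the prior is
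$$
\Pi\big(f: D(f_0,f)\le\delta_1+\eta\big)>0\quad\text{for every }\eta>0. \tag{2.1}
$$
It enters the proof of the theorem only through the following standard fact; see Schwartz (1965) and Barron, Schervish, and Wasserman (1999). The Appendix gives its short proof.

**Lemma 1.** *Under (2.1), $\liminf_n n^{-1}\log L_n(\mathcal F)\ge-\delta_1$ a.s.*

## 3. Main Results

For $\epsilon>0$, the set to be excluded is
$$
A_{\alpha,\epsilon}=\Big\{f\in\mathcal F: d_\alpha(f_0,f)>\delta_1+\frac\epsilon\alpha\Big\}
=\big\{f\in\mathcal F: h_\alpha(f_0,f)<1-\alpha\delta_1-\epsilon\big\}. \tag{3.1}
$$
The summability condition asks for measurable sets $B_1,B_2,\dots$ that cover $\mathcal F$ and satisfy
$$
M:=\sum_{j\ge1}\Pi(B_j)^\alpha<\infty. \tag{3.2}
$$

De Blasi and Walker take $\alpha<1/2$ and balls of size $r=2(\epsilon/2)^{1/(2\alpha)}$. The balls in their proof have radius $r/2$, so size there means diameter. For this size $r^{2\alpha}=2^{2\alpha-1}\epsilon<\epsilon$, and their Theorem 1 is therefore contained in the following statement.

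**Theorem 1.** *Let $0<\alpha\le1/2$. Suppose that (2.1) holds, and that (3.2) holds for a cover by sets of diameter at most $r$, where $\kappa:=\epsilon-r^{2\alpha}>0$. Then $\Pi_n(A_{\alpha,\epsilon})\to0$ a.s. More precisely,*
$$
\limsup_n \frac1n\log\Pi_n(A_{\alpha,\epsilon})\le-\frac\kappa\alpha\quad\text{a.s.}
$$

**Proof.** Let $C$ be a measurable set of densities, all within distance $r$ of a density $g$, and let $\|\cdot\|$ be the norm of $L^2(C,\Pi)$. Put
$$
a_i=\sqrt{\frac{g(X_i)}{f_0(X_i)}},\qquad u_i(f)=\sqrt{\frac{f(X_i)}{f_0(X_i)}}-a_i,
$$
so that $\mathbb E a_i^{2\alpha}=h_\alpha(f_0,g)$ and $\mathbb E u_i(f)^2\le r^2$ for $f\in C$. Multiply out the product below over the subsets $S$ of $\{1,\dots,n\}$. The triangle inequality and the subadditivity of $x\mapsto x^{2\alpha}$ give
$$
L_n(C)^\alpha=\Big\|\prod_{i=1}^n(a_i+u_i)\Big\|^{2\alpha}
\le\sum_S\Big(\prod_{i\notin S}a_i^{2\alpha}\Big)\Big\|\prod_{i\in S}u_i\Big\|^{2\alpha}.
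$$
The two factors of each term involve disjoint sets of observations, so they are independent. The first has mean $h_\alpha(f_0,g)^{n-|S|}$. By Jensen's inequality and Tonelli's theorem, the second has mean at most
$$
\Big\{\int_C\prod_{i\in S}\mathbb E u_i(f)^2\,\Pi(df)\Big\}^\alpha\le\Pi(C)^\alpha r^{2\alpha|S|}.
$$
The binomial theorem now yields
$$
\mathbb E L_n(C)^\alpha\le\Pi(C)^\alpha\big\{h_\alpha(f_0,g)+r^{2\alpha}\big\}^n. \tag{3.3}
$$

Split $A_{\alpha,\epsilon}$ into disjoint measurable sets $C_j\subseteq B_j$. Apply (3.3) to each non-empty $C_j$, with $g$ any one of its elements. By (3.1), the quantity in braces is less than $1-\alpha\delta_1-\kappa\le e^{-\alpha\delta_1-\kappa}$. Hence
$$
\mathbb E L_n(A_{\alpha,\epsilon})^\alpha\le\sum_j\mathbb E L_n(C_j)^\alpha\le Me^{-n(\alpha\delta_1+\kappa)}. \tag{3.4}
$$
For every $c<\kappa$, the series $\sum_n e^{n(\alpha\delta_1+c)}L_n(A_{\alpha,\epsilon})^\alpha$ thus has finite mean, so its terms are a.s. bounded. Letting $c\uparrow\kappa$ along a sequence gives $\limsup_n n^{-1}\log L_n(A_{\alpha,\epsilon})\le-\delta_1-\kappa/\alpha$ a.s. Subtracting the bound of Lemma 1 completes the proof. ∎

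We turn to the set of minimizers $\mathcal F_1=\{f\in\overline{\mathcal F}:D(f_0,f)\le\delta_1\}$. Write $A_\alpha=A_{\alpha,\alpha^2}$ and $H(\mathcal F_1,f)=\inf_{g\in\mathcal F_1}H(g,f)$, with $\inf\emptyset=\infty$.

**Corollary 1.** *Suppose that (2.1) holds and that, for every small enough $\alpha$, (3.2) holds for a cover by sets of diameter at most some $r_\alpha<\alpha^{1/\alpha}$. Then $\Pi_n(A_\alpha)\to0$ a.s. for every $\alpha\in(0,1/2)$. If, in addition, $\mathcal F\setminus A_{\alpha_0}$ has compact closure for some $\alpha_0\in(0,1/2)$, then $\mathcal F_1$ is non-empty and*
$$
\Pi_n\big(f:H(\mathcal F_1,f)>\eta\big)\to0\quad\text{a.s. for every }\eta>0. \tag{3.5}
$$

**Proof.** As $\alpha\downarrow0$, the function $(1-x^\alpha)/\alpha$ increases to $-\log x$, and it is bounded below by $1-x$. Hence $d_\alpha(f_0,f)\uparrow D(f_0,f)$. It follows that the sets $\mathcal F\setminus A_\alpha$ are non-empty and shrink as $\alpha\downarrow0$. The first assertion then follows from Theorem 1.

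For the second, it suffices to show that some $\mathcal F\setminus A_\alpha$ lies within distance $\eta$ of $\mathcal F_1$. If not, compactness gives $\alpha_m\downarrow0$ and $f_m\in\mathcal F\setminus A_{\alpha_m}$ with $H(\mathcal F_1,f_m)>\eta$ and $f_m\to f\in\overline{\mathcal F}$. For fixed $\beta\le1/2$, inequality (3.3), with $n=1$ and a point mass for $\Pi$, shows that $d_\beta(f_0,\cdot)$ is continuous. Therefore
$$
d_\beta(f_0,f)=\lim_m d_\beta(f_0,f_m)\le\limsup_m d_{\alpha_m}(f_0,f_m)\le\delta_1 .
$$
Letting $\beta\downarrow0$ gives $f\in\mathcal F_1$, a contradiction. ∎

**Remark 1.** The statement of De Blasi and Walker could also be read with size meaning radius. This asks for more than their proof gives. Theorem 1 still covers that reading when $\alpha<1/4$, because then $(2r)^{2\alpha}=2^{4\alpha-1}\epsilon<\epsilon$. For $1/4\le\alpha<1/2$ a different estimate is needed. The next result supplies it, so that the theorem holds under either reading. It is proved in the Appendix and is not used elsewhere.

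**Theorem 2.** *Let $0<\alpha\le1/2$. Suppose that (2.1) holds, and that (3.2) holds for a cover by balls of radius $r>0$ with arbitrary centers, where $(3/2-\alpha)r^{2\alpha}<\epsilon$. Then $\Pi_n(A_{\alpha,\epsilon})\to0$ a.s. The condition on $r$ is met when $\alpha<1/2$ and $r=2(\epsilon/2)^{1/(2\alpha)}$.*

## 4. Examples

The two examples concern the compactness assumption in Corollary 1.

### 4.1. Totally bounded models

If $\mathcal F$ is totally bounded, it has finite covers of every diameter, so (3.2) is automatic. Its closure is compact because $(\Omega,H)$ is complete. Thus (2.1) alone implies (3.5).

### 4.2. A countable model

Corollary 1 of De Blasi and Walker (2013) asserts (3.5) without compactness. It assumes (2.1), that $\mathcal F_1$ is non-empty, and that (3.2) holds for every $\alpha\in(0,1/2)$ with balls of size $2(\alpha^2/2)^{1/(2\alpha)}$. The following example shows that this is not enough.

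Let $f_0$ be uniform on $[0,1)$, and let $s_k(x)=\pm1$ according as the $k$th binary digit of $x$ is $1$ or $0$. Take $\mathcal F=\{f_k:k\ge1\}$, where
$$
f_k=1+t_ks_k,\qquad t_1=\tfrac12,\qquad t_k=\tfrac12+2^{-k}\ \ (k\ge2),\qquad \Pi(\{f_k\})=2^{-k}.
$$
For $k\ne l$ we have $H(f_k,f_l)\ge\frac12\int|f_k-f_l|\ge\frac14$, so $\mathcal F$ is closed. Since $D(f_0,f_k)=-\frac12\log(1-t_k^2)$, we have $\mathcal F_1=\{f_1\}$, and (2.1) holds. The prescribed size is less than $1/4$, so a ball of that size centered at $f_k$ contains no other element of $\mathcal F$. As $\sum_k2^{-k\alpha}<\infty$, all the assumptions are satisfied.

For $n\ge3$, choose $k$ with $n\le2^k<2n$. Then $|\log f_k-\log(1+s_k/2)|\le4\cdot2^{-k}\le 4/n$, and therefore
$$
\log\frac{\Pi_n(\{f_k\})}{\Pi_n(\{f_1\})}\ge\frac{\log3}2\sum_{i=1}^n\{s_k(X_i)-s_1(X_i)\}-4-\log n .
$$
The sum has the law of a sum of $2n$ independent fair signs. By the central limit theorem, the right side is positive with probability tending to $1/2$. Consequently
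$$
\liminf_n\mathbb P\Big\{\Pi_n\big(f:H(\mathcal F_1,f)>\tfrac15\big)\ge\tfrac12\Big\}\ge\tfrac12,
$$
and (3.5) fails even in probability.

The step that breaks down in the published proof is the passage from Kuratowski to Hausdorff convergence, for which boundedness of the metric is insufficient. Their Theorem 1 is unaffected. The mechanism in the example is related to the oscillation between tied minimizers noted by Berk (1966). Other failures of concentration under misspecification appear in Grünwald and Langford (2007) and Ramamoorthi, Sriram, and Martin (2015).

## 5. Discussion

The proof of Theorem 1 rests on inequality (3.3): integrating the likelihood over a set of radius $r$ costs at most $r^{2\alpha}$ per observation in the Hellinger integral. For $n=1$ and a point mass, (3.3) is the continuity lemma of De Blasi and Walker (2013, Lemma 1). Their argument proves that case first and then needs the predictive recursion to reach general $n$. The expansion treats every $n$ directly, and gives the exponential rate with no extra work.

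## Appendix

**Proof of Lemma 1.** Fix $\eta>0$. Let $K$ be the set in (2.1), and let $\nu$ be $\Pi$ conditioned on $K$. By Jensen's inequality,
$$
\log L_n(\mathcal F)\ge\log\Pi(K)+\sum_{i=1}^nY_i,\qquad Y_i=\int\log\frac{f(X_i)}{f_0(X_i)}\,\nu(df).
$$
The positive part of the integrand has mean at most $1$, because $\log^+x\le x$. Fubini's theorem therefore applies, and shows that the independent and identically distributed $Y_i$ are integrable, with mean $-\int D(f_0,f)\,\nu(df)\ge-\delta_1-\eta$. Apply the strong law of large numbers and let $\eta\downarrow0$ along a sequence. ∎

**Proof of Theorem 2.** We weight by a truncated likelihood ratio, a device from robust testing (Huber (1965)). Put $p=2\alpha$. For $a,t\ge0$ define
$$
T_a(t)=\alpha(a\vee r)^{p-2}t^2+(1-\alpha)(a\vee r)^p,\qquad\psi(t)=T_t(t).
$$
Then $\psi(t)=t^p$ for $t\ge r$, and $\psi(t)=\alpha r^{p-2}t^2+(1-\alpha)r^p$ for $t\le r$. So $\psi$ is continuously differentiable and $\psi(t)\le t^p+(1-\alpha)r^p$.

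The function $T_a-\psi$ and its derivative vanish at $t=a$. For $t\ne r$, its second derivative is at most $\{p+p(1-p)\}r^{p-2}\le r^{p-2}$. Integrating twice gives
$$
T_a(t)\le t^p+(1-\alpha)r^p+\tfrac12r^{p-2}(t-a)^2. \tag{A.1}
$$

Let $C$ be a non-empty measurable subset of $A_{\alpha,\epsilon}$ contained in a ball with center $g$ and radius $r$. With $a_i$ as in the proof of Theorem 1, put
$$
w_i=a_i\vee r,\qquad W=\prod_{i=1}^nw_i,\qquad P=\mathbb Ew_1^p,\qquad Q(f)=\mathbb E\Big\{w_1^{p-2}\frac{f(X_1)}{f_0(X_1)}\Big\}.
$$
Set $\kappa=\epsilon-(3/2-\alpha)r^p>0$. For $f\in C$, take expectations in (A.1) with $a=a_1$ and $t^2=f(X_1)/f_0(X_1)$. Together with the arithmetic–geometric mean inequality and (3.1), this gives
$$
Q(f)^\alpha P^{1-\alpha}\le\alpha Q(f)+(1-\alpha)P\le h_\alpha(f_0,f)+(\tfrac32-\alpha)r^p\le e^{-\alpha\delta_1-\kappa}.
$$
Since $\alpha(p-2)+(1-\alpha)p=0$, Hölder's inequality and independence yield
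$$
\begin{aligned}
\mathbb EL_n(C)^\alpha&\le\big[\mathbb E\{L_n(C)W^{p-2}\}\big]^\alpha(\mathbb EW^p)^{1-\alpha}\\
&=\Big\{\int_CQ(f)^n\,\Pi(df)\Big\}^\alpha P^{n(1-\alpha)}\le\Pi(C)^\alpha e^{-n(\alpha\delta_1+\kappa)}.
\end{aligned}
$$
Summing over the cells $C_j$ gives (3.4), and the proof ends as for Theorem 1.

Finally, let $\alpha<1/2$ and $r=2(\epsilon/2)^{1/(2\alpha)}$, and put $x=1-2\alpha>0$. Then $(3/2-\alpha)r^{2\alpha}=(1+x/2)2^{-x}\epsilon<\epsilon$, because $2^x\ge1+x\log2>1+x/2$. ∎
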